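# AVASSO: Optimal Variance Suppression for Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness-aware minimization (SAM) perturbs the model along an estimate of the full gradient. VASSO uses a moving average for this estimate, and its mean-square error (MSE) guarantee over $T$ iterations is at best $O(T^{-1/6})$. This work determines how small the MSE can be made under the same assumptions, with the same descent step and the same two gradients per iteration. An *anchored* estimator, AVASSO, attains a time-averaged MSE of $O(T^{-3/4})$, together with an MSE of $O(1/(t+1)+T^{-1/2})$ at every iteration $t$. Among all schemes that use a bounded number of gradients per iteration, the first rate is optimal, and the second is optimal for $t\ge T/2$ up to one logarithm. No choice of averaging weight takes VASSO or recursive momentum below order $T^{-1/2}$.

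## 1 Introduction

SAM [4] seeks flat minima by descending along a gradient evaluated at an adversarially perturbed model. Li, Zhang and Giannakis [1], extending [2], observed that a perturbation built from one minibatch can be *friendly* to the remaining data. Their remedy, VASSO, perturbs along an exponential moving average (EMA) of stochastic gradients. Their main theorem bounds the MSE between this slope and the full gradient, and their stability guarantee follows from it.

Optimizing that bound gives $O(T^{-1/6})$. With bounded gradients the rate improves to $O(T^{-1/3})$ [1, 3]. Standard variance reduction, such as STORM [5], suggests $T^{-1/2}$. However, the squared gradient is itself only $O(T^{-1/2})$ on time average, so none of these rates improves on reporting zero.

The obstacle is the descent step, which VASSO deliberately leaves unchanged. Its noise moves the target by order $T^{-1/2}$ per iteration. We show that this motion can be filtered out of the estimator while it remains in the trajectory. The contributions are as follows.

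- ❖ EMA and STORM slopes are shown to incur an MSE of $\Omega(T^{-1/2})$ for every averaging weight.
- ❖ AVASSO attains $O(T^{-3/4})$ on average and $O(T^{-1/2})$ at every $t\ge\sqrt T$. It needs no bounded gradients, no large batches and no knowledge of problem constants.
- ❖ Lower bounds for arbitrary adaptive schemes show that neither exponent can be improved.

| MSE of the slope | at a given $t\ge T/2$ | time average |
|---|---|---|
| VASSO [1, Theorem 2], best weight | $O(T^{-1/6})$ | $O(T^{-1/6})$ |
| EMA with bounded gradients [1] | $O(T^{-1/3})$ | $O(T^{-1/3})$ |
| EMA or STORM (Proposition 1) | $\Omega(T^{-1/2})$ | $\Omega(T^{-1/2})$ |
| **AVASSO (Theorem 1)** | $O(T^{-1/2})$ | $O(T^{-3/4})$ |
| Any scheme (Theorems 2 and 3) | $\Omega(T^{-1/2}/\ln T)$ | $\Omega(T^{-3/4})$ |

**Notation.** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\mathbf e_j$ is the $j$th basis vector, and $(a)_+=\max\{a,0\}$. Asymptotic statements concern $T\to\infty$ with the problem constants fixed.

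## 2 The known, the metric, and the challenge

This section recalls the setting of [1] and then identifies the limits of existing slopes.

### 2.1 The known

Let $f(\mathbf x)=\mathbb E_{\mathcal B}[f_{\mathcal B}(\mathbf x)]$, let $\mathcal B_0,\mathcal B_1,\dots$ be iid minibatches, and write $\mathbf g_t=\nabla f_{\mathcal B_t}$. The generic SAM iteration is

$$\mathbf x_{t+1}=\mathbf x_t-\eta\,\mathbf g_t(\mathbf x_t+\boldsymbol\epsilon_t),\qquad \|\boldsymbol\epsilon_t\|\le\rho,\qquad 0\le t<T.\tag{1}$$

A slope $\mathbf d_t$ defines the adversary $\boldsymbol\epsilon_t=\rho\,\mathbf d_t/\|\mathbf d_t\|$, taken as $\mathbf 0$ if $\mathbf d_t=\mathbf 0$. The assumptions are those of [1].

**Assumption 1 (lower bounded loss).** $f^*:=\inf f$ satisfies $f(\mathbf x_0)-f^*\le\Delta<\infty$.

**Assumption 2 (smoothness).** Every $\mathbf g_t$ is $L$-Lipschitz.

**Assumption 3 (bounded variance).** For all $\mathbf x$, $\mathbb E\,\mathbf g_t(\mathbf x)=\nabla f(\mathbf x)$ and $\mathbb E\|\mathbf g_t(\mathbf x)-\nabla f(\mathbf x)\|^2\le\sigma^2$.

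The *standard schedule*, which includes the choice in [1], is $\eta=\eta_0/\sqrt T$ and $0<\rho\le\rho_0/\sqrt T$.

### 2.2 The metric

A slope is assessed through

$$M_t:=\mathbb E\|\mathbf d_t-\nabla f(\mathbf x_t)\|^2,\qquad \delta_t:=\rho\,\mathbb E\big|\,\|\mathbf d_t\|-\|\nabla f(\mathbf x_t)\|\,\big|.$$

The second quantity is the error in the linearized sharpness. It is the least $\delta$ for which the linearization is $\delta$-stable in the sense of [1]. Let $\bar M$ and $\bar\delta$ denote the averages over $0\le t<T$. The triangle and Jensen inequalities give

$$\delta_t\le\rho\sqrt{M_t},\qquad\bar\delta\le\rho\sqrt{\bar M}.\tag{2}$$

VASSO sets $\mathbf d_t=(1-\theta)\mathbf d_{t-1}+\theta\mathbf g_t(\mathbf x_t)$, and [1, Theorem 2] states that

$$M_t\le\theta\sigma^2+O\Big(\frac{(1-\theta)^2\sigma^2}{\theta^2\sqrt T}\Big).\tag{3}$$

### 2.3 The challenge: a barrier at $T^{-1/2}$

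One could try to sharpen the analysis behind (3), or to replace the EMA by the STORM slope

$$\mathbf d_t=\mathbf g_t(\mathbf x_t)+(1-\theta)\big(\mathbf d_{t-1}-\mathbf g_t(\mathbf x_{t-1})\big).$$

Both routes meet the same barrier.

**Proposition 1 (Limits of EMA and STORM).** *Use the standard schedule and $\mathbf d_0=\mathbf g_0(\mathbf x_0)$. For each of these two slopes there is a scalar problem obeying Assumptions 1–3 such that, for all large $T$, all $\theta\in(0,1]$ and all $t\ge T/2$,*

$$M_t\ge\frac{L\eta_0\sigma^2}{256\sqrt T}.$$

## 3 Anchored variance suppression

### 3.1 Design and stability analysis

AVASSO evaluates its extra gradients at two moving averages of the *iterates*, a fast anchor $\mathbf u$ and a slow anchor $\mathbf z$. It rests on the decomposition

$$\nabla f(\mathbf x)=\nabla f(\mathbf z)+[\nabla f(\mathbf u)-\nabla f(\mathbf z)]+[\nabla f(\mathbf x)-\nabla f(\mathbf u)].$$

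Samples of the first term are noisy, but the term changes slowly and can be averaged for a long time. The second term changes faster, but its samples have small variance because the anchors are close. The third term is small enough to drop.

Fix $\theta\in(0,1]$ and an integer refresh period $q\ge1$, and let $\alpha_k=\max\{\theta^3,1/(k+1)\}$. Start from $\mathbf u_0=\mathbf z_0=\mathbf x_0$, $\mathbf a_0=\mathbf g_0(\mathbf x_0)$ and $\mathbf c_0=\mathbf 0$. At iteration $t=qk$ with $k\ge1$, compute

$$\boxed{\begin{aligned}\textbf{AVASSO:}\quad
\mathbf u_k&=(1-\theta)\mathbf u_{k-1}+\theta\,\mathbf x_t,\qquad \mathbf z_k=(1-\theta^2)\mathbf z_{k-1}+\theta^2\mathbf x_t,\\
\mathbf a_k&=\mathbf g_t(\mathbf z_k)+(1-\alpha_k)\big(\mathbf a_{k-1}-\mathbf g_t(\mathbf z_{k-1})\big),\\
\mathbf c_k&=\mathbf g_t(\mathbf u_k)-\mathbf g_t(\mathbf z_k)+(1-\theta^2)\big(\mathbf c_{k-1}-\mathbf g_t(\mathbf u_{k-1})+\mathbf g_t(\mathbf z_{k-1})\big).
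\end{aligned}}$$

The slope is $\mathbf d_t=\mathbf a_k+\mathbf c_k$ for $qk\le t<q(k+1)$, and the descent step is (1). The updates of $\mathbf a_k$ and $\mathbf c_k$ are STORM recursions [5]. Applying STORM at averaged points is an idea of Dahan and Levy [6].

Define

$$V:=\frac{4\Delta}{\eta T}+4L\eta\sigma^2+7L^2\rho^2,\qquad W:=(1+L\eta T)V.$$

**Theorem 1 (Optimal variance suppression).** *Let Assumptions 1–3 hold and $\eta\le1/(4L)$. For every $\rho$, $\theta$, $q$ and $t<T$, AVASSO satisfies*

$$\bar M\le8\sigma^2\Big(\theta^3+\frac{q\ln(eT)}T\Big)+160\,qL^2\eta^2\Big(\frac{\sigma^2}\theta+\frac{qV}{\theta^3}\Big),\tag{4}$$

$$M_t\le8\sigma^2\Big(\theta^3+\frac q{t+1}\Big)+160\,qL^2\eta^2\Big(\frac{\sigma^2}\theta+TV+\frac{qW}{\theta^2}\Big).\tag{5}$$

*In particular, let $\eta=\eta_0/\sqrt T$, $\rho\le\rho_0T^{-1/4}$ and $\theta=T^{-1/4}$, with $q$ fixed. Then $V=O(T^{-1/2})$ and $W=O(1)$, so that*

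$$\bar M=O(T^{-3/4}),\qquad M_t=O\Big(\frac{\sigma^2}{t+1}+T^{-1/2}\Big).$$

The bounds do not depend on the dimension, and they allow a larger radius than the standard schedule. The term $\sigma^2/(t+1)$ is the initial error, which (3) leaves out. By Markov's inequality, $M_t=O(T^{-3/4})$ for 99% of the indices $t$.

**Corollary 1 (Stabilized adversaries).** *Under Assumptions 1–3 and the standard schedule, AVASSO with $\theta=T^{-1/4}$ and fixed $q$ has $\bar\delta=O(\rho T^{-3/8})$, and $\delta_t=O(\rho T^{-1/4})$ for $t\ge\sqrt T$. Moreover,*

$$\frac1T\sum_{t<T}\mathbb E\Big[\max_{\|\boldsymbol\epsilon\|\le\rho}f(\mathbf x_t+\boldsymbol\epsilon)-f(\mathbf x_t+\boldsymbol\epsilon_t)\Big]=O(\rho T^{-3/8}).$$

For comparison, [1, Theorem 3] gives $\delta_t=O(\rho T^{-1/12})$ at its best weight.

### 3.2 Additional perspectives of AVASSO

**Convergence.** Lemma 1 in the appendix gives $\frac1T\sum_t\mathbb E\|\nabla f(\mathbf x_t)\|^2\le V/2$. The $O(T^{-1/2})$ rate of SAM and VASSO is therefore retained.

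**Computation and memory.** Iterations $0,\dots,t$ use $t+2+4\lfloor t/q\rfloor$ gradients and no extra minibatches. For $q=4$, this never exceeds the $2(t+1)$ gradients of VASSO. A larger fixed $q$ lowers the overhead to $4/q$ gradients per iteration at the same rates, which also improves the guarantee for efficient VASSO [1, Theorem 4]. The state consists of four vectors, against one for VASSO.

**Constant radius.** For fixed $\rho$ and $\eta=\eta_0/\sqrt T$ we have $V=O(1)$. Then (4) with $\theta=T^{-1/6}$ still gives $\bar M=O(T^{-1/2})$.

**Problem constants.** Set

$$\Gamma:=L\sigma\sqrt{\eta\Delta/T}=L\sigma\sqrt{\eta_0\Delta}\;T^{-3/4}.$$

Use the standard schedule with $L\eta_0^2\sigma^2\le\Delta$, which includes the usual tuned SGD step, and take $\theta^3=\Gamma/\sigma^2$. Then $\theta^2\ge L\eta$, and $V\le9\Delta/(\eta T)$ for large $T$. Hence (4) gives $\bar M\le Cq^2\Gamma$ for large $T$, with an absolute constant $C$.

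## 4 AVASSO attains the optimal stability for its computation

A *$Q$-scheme* is any randomized procedure that runs (1) and evaluates at most $Q$ stochastic gradients per iteration, including the descent gradient. In iteration $t$ it may query arbitrary, adaptively chosen points, on any of $\mathcal B_0,\dots,\mathcal B_t$ or on reusable auxiliary iid minibatches. It chooses $\mathbf d_t$ and $\|\boldsymbol\epsilon_t\|\le\rho$ as arbitrary functions of its observations. SAM and VASSO are 2-schemes, and AVASSO is a 5-scheme.

In this section, $L,\sigma,\Delta,\eta_0,\rho_0>0$ and $Q$ are fixed, the schedule is standard, and $T$ is sufficiently large.

**Theorem 2 (Time-averaged limit).** *For every $Q$-scheme there is a scalar problem obeying Assumptions 1–3 on which*

$$\bar M\ \ge\ (\bar\delta/\rho)^2\ \ge\ c\,\Gamma/Q,$$

*where $c>0$ is an absolute constant.*

The optimal rates are thus $\bar M=\Theta(T^{-3/4})$ and $\bar\delta=\Theta(\rho T^{-3/8})$. When $L\eta_0^2\sigma^2\le\Delta$, the dependence on $L,\sigma,\Delta$ and $\eta_0$ is matched too. The next result shows that the average over time cannot be removed.

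**Theorem 3 (Per-iteration limit).** *For every $Q$-scheme and every $t^*\in[T/2,T)$ there is a problem in dimension $2QT+1$ obeying Assumptions 1–3 on which*

$$M_{t^*}\ge\frac{c'}{\sqrt T\ln T},$$

*where $c'>0$ depends only on the fixed constants.*

## 5 Other related works

**Stabilized adversaries.** F-SAM [3] proves a high-probability EMA error of order $\eta^{1/3}$ under bounded gradients, which corresponds to a squared error of order $T^{-1/3}$. Zhai, Yan and Zhang [7] use momentum as the slope and obtain an averaged linearization gap of order $\rho T^{-1/4}$, along a Muon trajectory with steps $T^{-3/4}$. Convergence of SAM with radii of order $T^{-1/4}$ appears in [8].

**Variance reduction.** STORM [5] builds on SARAH [9], and both descend along their own estimate, so their trajectories differ from (1). The closest estimator to ours is $\mu^2$-SGD [6]. On a bounded convex domain, it has MSE $O(1/t)$ for the gradient at the *averaged* point. Here the target is the gradient at the noisy iterate itself, on an unbounded domain. Telescoping over reference points comes from SVRG [10], nested variance reduction [11] and multilevel Monte Carlo [12].

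**Dynamic estimation.** Gokhale, Khodak and Silwal [13] track slowly varying sequences at a cost governed by path length. The path of (1) can have length of order $\sqrt T$, and our gain comes from martingale cancellation along it. Our lower bounds use independent hidden signs in the manner of Assouad's method [14].

## 6 Concluding remarks

Under the assumptions and gradient budget of VASSO, the best time-averaged MSE has order $T^{-3/4}$, and two anchors suffice to attain it. The same estimator is within a factor $\ln T$ of the best guarantee at a prescribed late iteration. Closing this gap remains open. The results concern the accuracy of the adversary; their effect on test accuracy is not examined here.

## Appendix: Missing proofs

Write (1) as $\mathbf x_{t+1}-\mathbf x_t=-\eta(\mathbf v_t+\mathbf n_t)$, where

$$\mathbf n_t=\mathbf g_t(\mathbf x_t)-\nabla f(\mathbf x_t),\qquad \mathbf v_t=\nabla f(\mathbf x_t)+\mathbf g_t(\mathbf x_t+\boldsymbol\epsilon_t)-\mathbf g_t(\mathbf x_t).$$

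The $\mathbf n_t$ are martingale differences with $\mathbb E\|\mathbf n_t\|^2\le\sigma^2$, and $\|\mathbf v_t-\nabla f(\mathbf x_t)\|\le L\rho$. Both facts hold even when $\boldsymbol\epsilon_t$ depends on $\mathcal B_t$.

### A.1 Useful lemmas

The first lemma adapts the descent argument of [1, Theorem 1].

**Lemma 1.** *If $\eta\le1/(4L)$, then*

$$\sum_{t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le TV/2,\qquad\sum_{t<T}\mathbb E\|\mathbf v_t\|^2\le TV,\qquad\max_{t<T}\mathbb E\|\mathbf v_t\|^2\le W.$$

*Proof.* Let $G_t=\mathbb E\|\nabla f(\mathbf x_t)\|^2$. Smoothness and Young's inequality give

$$\begin{aligned}\mathbb E[f(\mathbf x_{t+1})-f(\mathbf x_t)]&\le-\eta G_t+\tfrac\eta4G_t+\eta L^2\rho^2+L\eta^2(G_t+\sigma^2+L^2\rho^2)\\&\le-\tfrac\eta2G_t+\tfrac54\eta L^2\rho^2+L\eta^2\sigma^2.\end{aligned}$$

Summing, for every $t\le T$,

$$\mathbb Ef(\mathbf x_t)-f^*+\frac\eta2\sum_{i<t}G_i\le\frac{\eta T}4\,(V-2L^2\rho^2).$$

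The claims follow from this inequality, from $\mathbb E\|\mathbf v_t\|^2\le2G_t+2L^2\rho^2$, and from $\|\nabla f\|^2\le2L(f-f^*)$. ∎

For $\beta\in(0,1]$ and a nonnegative sequence $p=(p_k)_{k\ge0}$, define

$$(\mathsf K_\beta p)_k=\beta\sum_{j\le k}(1-\beta)^{k-j}p_j.$$

This operator is linear and monotone, and

$$\|\mathsf K_\beta p\|_1\le\|p\|_1,\qquad\|\mathsf K_\beta p\|_\infty\le\min\{\|p\|_\infty,\ \beta\|p\|_1\}.\tag{6}$$

If $b_0=0$ and $b_k\le(1-\beta)b_{k-1}+p_k$, then unrolling gives $b_k\le(\mathsf K_\beta p)_k/\beta$.

Set $S=qL^2\eta^2\sigma^2$ and $m_0=0$. For $k\ge1$, let

$$m_k=qL^2\eta^2\sum_{q(k-1)\le t<\min\{qk,T\}}\mathbb E\|\mathbf v_t\|^2.$$

By Lemma 1,

$$\|m\|_1\le qL^2\eta^2TV,\qquad\|m\|_\infty\le q^2L^2\eta^2W.\tag{7}$$

**Lemma 2 (Motion of an anchor).** *Let $\mathbf w_0=\mathbf x_0$ and $\mathbf w_k=(1-\beta)\mathbf w_{k-1}+\beta\mathbf x_{qk}$ for $0<qk<T$. Put*

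$$R^\beta_k:=2S/\beta+2(\mathsf K_\beta m)_k/\beta^2.$$

*Then $L^2\,\mathbb E\|\mathbf x_{qk}-\mathbf w_k\|^2\le R_k^\beta$ and $L^2\,\mathbb E\|\mathbf w_k-\mathbf w_{k-1}\|^2\le\beta^2R_k^\beta$.*

*Proof.* Let $\mathbf r_k=\mathbf x_{qk}-\mathbf w_{k-1}$. Then $\mathbf x_{qk}-\mathbf w_k=(1-\beta)\mathbf r_k$ and $\mathbf w_k-\mathbf w_{k-1}=\beta\mathbf r_k$, so it suffices to show that $L^2\mathbb E\|\mathbf r_k\|^2\le R_k^\beta$. Unrolling gives

$$\mathbf r_k=\sum_{j=1}^k(1-\beta)^{k-j}(\boldsymbol\mu_j+\boldsymbol\nu_j),$$

where $\boldsymbol\mu_j$ and $\boldsymbol\nu_j$ are the sums of $-\eta\mathbf v_t$ and $-\eta\mathbf n_t$ over $q(j-1)\le t<qj$.

The $\boldsymbol\nu_j$ are orthogonal in mean square and $L^2\mathbb E\|\boldsymbol\nu_j\|^2\le S$. Hence $L^2\mathbb E\|\sum_j(1-\beta)^{k-j}\boldsymbol\nu_j\|^2\le S/\beta$. By Cauchy–Schwarz, $L^2\mathbb E\|\boldsymbol\mu_j\|^2\le m_j$ and

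$$L^2\,\mathbb E\Big\|\sum_j(1-\beta)^{k-j}\boldsymbol\mu_j\Big\|^2\le\frac1\beta\sum_j(1-\beta)^{k-j}m_j=\frac{(\mathsf K_\beta m)_k}{\beta^2}.$$

Combine the two parts with $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$. ∎

**Lemma 3 (STORM step, cf. [5]).** *Let $\mathbf h$ be a random map with mean $\bar{\mathbf h}$, independent of $(\mathbf w,\mathbf w',\mathbf b)$. For $\alpha\in[0,1]$, let $\mathbf b'=\mathbf h(\mathbf w')+(1-\alpha)(\mathbf b-\mathbf h(\mathbf w))$. Then*

$$\begin{aligned}\mathbb E\|\mathbf b'-\bar{\mathbf h}(\mathbf w')\|^2\le{}&(1-\alpha)^2\,\mathbb E\|\mathbf b-\bar{\mathbf h}(\mathbf w)\|^2\\&+2\alpha^2\,\mathbb E\|\mathbf h(\mathbf w')-\bar{\mathbf h}(\mathbf w')\|^2+2\,\mathbb E\|\mathbf h(\mathbf w')-\mathbf h(\mathbf w)\|^2.\end{aligned}$$

*Proof.* With $\boldsymbol\zeta=\mathbf h-\bar{\mathbf h}$, the new error equals

$$(1-\alpha)(\mathbf b-\bar{\mathbf h}(\mathbf w))+\big[\alpha\boldsymbol\zeta(\mathbf w')+(1-\alpha)(\boldsymbol\zeta(\mathbf w')-\boldsymbol\zeta(\mathbf w))\big].$$

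The bracket has conditional mean zero, so the cross term vanishes. Split its square as in Lemma 2, and bound the conditional variance of $\mathbf h(\mathbf w')-\mathbf h(\mathbf w)$ by its second moment. ∎

### A.2 Proof of Proposition 1

Let $\lambda=L\eta\le1/4$ and $\beta=\max\{\theta,\lambda\}$. For large $T$ and $t\ge T/2$ we have $1/(4\beta)<t$.

**EMA.** Take $x_0=0$ and $g_t(x)=Lx+n_t$, with $n_t=\pm\sigma$ equiprobable. Then

$$x_{t+1}=(1-\lambda)x_t-\eta n_t-\lambda\epsilon_t.$$

Deleting all $\epsilon_t$ changes each $x_t$ by at most $\rho$, and hence changes $d_t-Lx_t$ by at most $2L\rho$. After this deletion, $d_t-Lx_t=\sum_jh_jn_{t-j}$, where $h_0=\theta$ and, for $1\le j<t$,

$$h_j=\theta(1-\theta)^j+\lambda(1-\lambda)^{j-1}-\theta\lambda\sum_{i<j}(1-\theta)^i(1-\lambda)^{j-1-i}.$$

For $1\le j\le1/(4\beta)$, Bernoulli's inequality gives $h_j\ge\frac34(\theta+\lambda)-\frac14\min\{\theta,\lambda\}\ge\frac34\beta$. If $\beta\le1/4$, there are at least $1/(8\beta)$ such indices. Otherwise $h_0>1/4$. In both cases $\sum_jh_j^2\ge\lambda/16$. Thus $\sqrt{M_t}\ge\sigma\sqrt\lambda/4-2L\rho\ge\sigma\sqrt\lambda/16$ for large $T$.

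**STORM.** Take $g_t(x)=\sigma\sin(Lx/\sigma+U_t)$ with $U_t$ uniform on $[0,2\pi]$, so that $f\equiv0$. Let $\phi_t=L(x_t-x_{t-1})/\sigma$. Averaging over $U_t$ gives

$$M_t=(1-\theta)^2M_{t-1}+\frac{\sigma^2}2\big[\theta^2+2(1-\theta)\,\mathbb E(1-\cos\phi_t)\big].$$

Here $|\phi_t|\le\lambda$, so $1-\cos\phi_t\ge\phi_t^2/4$. Also $(\mathbb E\phi_t^2)^{1/2}\ge\lambda(1/\sqrt2-L\rho/\sigma)\ge\lambda/2$ for large $T$. The last term of the recursion is therefore at least

$$\frac{\sigma^2}2\Big[\theta^2+\frac{(1-\theta)\lambda^2}8\Big]\ge\frac{\sigma^2\beta^2}{32}.$$

Since $(1-\theta)^{2j}\ge1/2$ for $0\le j\le1/(4\beta)$, unrolling yields $M_t\ge\sigma^2\beta/256\ge\sigma^2\lambda/256$. ∎

### A.3 Proof of Theorem 1

The anchors $\mathbf u_k,\mathbf z_k$ are determined before $\mathcal B_{qk}$ is drawn, so Lemma 3 applies to both recursions.

**Slow term.** Let $A_k=\mathbb E\|\mathbf a_k-\nabla f(\mathbf z_k)\|^2$. Lemmas 2 and 3 give

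$$A_k\le(1-\alpha_k)^2A_{k-1}+2\alpha_k^2\sigma^2+2\theta^4R_k^{\theta^2}.$$

Since $1/\alpha_k\le1+1/\alpha_{k-1}$, we have $(1-\alpha_k)\alpha_{k-1}\le\alpha_k$. Hence $\tilde A_k:=(A_k-2\alpha_k\sigma^2)_+$ satisfies $\tilde A_0=0$ and $\tilde A_k\le(1-\theta^3)\tilde A_{k-1}+2\theta^4R_k^{\theta^2}$. Unrolling,

$$A_k\le2\alpha_k\sigma^2+\frac{4S}\theta+\frac4{\theta^3}(\mathsf K_{\theta^3}\mathsf K_{\theta^2}m)_k.\tag{8}$$

**Difference term.** Let $C_k=\mathbb E\|\mathbf c_k-\nabla f(\mathbf u_k)+\nabla f(\mathbf z_k)\|^2$, so that $C_0=0$. Take $\mathbf h(\mathbf u,\mathbf z)=\mathbf g_{qk}(\mathbf u)-\mathbf g_{qk}(\mathbf z)$. Assumption 2 and Lemma 2 give

$$\mathbb E\|\mathbf h(\mathbf u_k,\mathbf z_k)\|^2\le2R_k^\theta+2R_k^{\theta^2},$$

$$\mathbb E\|\mathbf h(\mathbf u_k,\mathbf z_k)-\mathbf h(\mathbf u_{k-1},\mathbf z_{k-1})\|^2\le2\theta^2R_k^\theta+2\theta^4R_k^{\theta^2}.$$

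The first line also bounds the variance term in Lemma 3. Therefore

$$\begin{aligned}C_k&\le(1-\theta^2)C_{k-1}+8\theta^2R_k^\theta+8\theta^4R_k^{\theta^2}\\&\le(1-\theta^2)C_{k-1}+32\theta S+16(\mathsf K_\theta m+\mathsf K_{\theta^2}m)_k.\end{aligned}$$

Unrolling,

$$C_k\le\frac{32S}\theta+\frac{16}{\theta^2}\big(\mathsf K_{\theta^2}(\mathsf K_\theta+\mathsf K_{\theta^2})m\big)_k.\tag{9}$$

**Combining the terms.** For $qk\le t<q(k+1)$, the error $\mathbf d_t-\nabla f(\mathbf x_t)$ is the sum of the two errors above, $\nabla f(\mathbf u_k)-\nabla f(\mathbf x_{qk})$, and $\nabla f(\mathbf x_{qk})-\nabla f(\mathbf x_t)$. The third has second moment at most $R_k^\theta$ by Lemma 2. The fourth has second moment at most $2S+2m_{k+1}$, by the same split into noise and drift. Thus

$$M_t\le4\big(A_k+C_k+R_k^\theta+2S+2m_{k+1}\big).$$

Inserting (8) and (9),

$$M_t\le8\alpha_k\sigma^2+\frac{160S}\theta+\frac{16}{\theta^3}(\mathsf K_{\theta^3}\mathsf K_{\theta^2}m)_k+\frac4{\theta^2}\,b_k,\tag{10}$$

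where $b_k=\big(16\mathsf K_{\theta^2}(\mathsf K_\theta+\mathsf K_{\theta^2})m+2\mathsf K_\theta m\big)_k+2m_{k+1}$. By (6), $\|b\|_1\le36\|m\|_1$ and $\|b\|_\infty\le36\|m\|_\infty$. Also $\alpha_k\le\theta^3+q/(t+1)$.

Each $k$ serves at most $q$ values of $t$. The time average of the last two terms of (10) is therefore at most $160q\|m\|_1/(\theta^3T)$, and (7) gives (4).

For a single $t$, (6) bounds those two terms by $16\|m\|_1+144\|m\|_\infty/\theta^2$, and (7) gives (5). ∎

### A.4 Proof of Corollary 1

The stability bounds follow from (2). Let $\varepsilon_t=\|\mathbf d_t-\nabla f(\mathbf x_t)\|$. Then

$$\langle\nabla f(\mathbf x_t),\boldsymbol\epsilon_t\rangle\ge\rho\|\mathbf d_t\|-\rho\varepsilon_t\ge\rho\|\nabla f(\mathbf x_t)\|-2\rho\varepsilon_t.$$

On the ball of radius $\rho$, $f$ differs from its linearization by at most $L\rho^2/2$. The gap at iteration $t$ is thus at most $2\rho\varepsilon_t+L\rho^2$. Its expected average is at most $2\rho\sqrt{\bar M}+L\rho^2=O(\rho T^{-3/8})$. ∎

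### A.5 A lemma on hidden signs

Both lower bounds use losses of the form

$$f_{\mathcal B}(\mathbf x)=F(\mathbf x;\omega)+\tau\sum_{j=1}^J\xi_j\psi_j(\mathbf x),\qquad\mathcal B=(\omega,\xi_1,\dots,\xi_J).\tag{11}$$

The fields $\nabla\psi_j$ have norm at most one and vanish outside pairwise disjoint open sets, called *cells*. Fix an integer $N\ge1$ and put $\gamma=1/(15\sqrt N)$. A problem is indexed by $\mathbf s\in\{\pm1\}^J$. Given $\mathbf s$, the entries of $\mathcal B$ are independent, $\xi_j\in\{\pm1\}$ has mean $\gamma s_j$, and the law of $\omega$ does not depend on $\mathbf s$. We draw $\mathbf s$ uniformly. A lower bound on the resulting expected error then holds for some fixed $\mathbf s$.

Let each query reveal the $\omega$ of its minibatch and, if the point lies in cell $j$, the bit $\xi_j$. This information determines the gradient. The *transcript* consists of everything revealed and the scheme's own randomness.

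We may generate the bits lazily. The $i$th new bit read in cell $j$ is the $i$th entry of a stack $\xi_{j,1},\xi_{j,2},\dots$, iid given $s_j$, and unread bits are drawn at the end. Call cell $j$

- *quiet* if $|\xi_{j,1}+\dots+\xi_{j,i}|\le5\sqrt N$ for all $i\le N$;
- *unresolved* if both values of $s_j$ have probability at least $1/4$ given the transcript.

**Lemma 4.** *Each cell is quiet with probability at least $15/16$. A quiet cell that has been queried at most $N$ times is unresolved.*

*Proof.* Given $s_j$, the partial sums have means of magnitude at most $N\gamma\le\sqrt N$. By Kolmogorov's maximal inequality, with probability at least $15/16$ they all stay within $4\sqrt N$ of their means.

The likelihood of the transcript is a factor free of $\mathbf s$, times one factor $1+\gamma s_j\xi$ for each distinct bit $\xi$ read in each cell $j$. The posterior log-odds of $s_j$ thus equal $\ln\frac{1+\gamma}{1-\gamma}$ times the sum of the bits read in that cell. Their magnitude is at most $3\gamma\cdot5\sqrt N=1$, and $1/(1+e)>1/4$. ∎

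### A.6 Proof of Theorem 2

The iterate will slide down a gentle slope through order $T^{1/4}$ cells, and the queries must be shared among them.

**Construction.** Set $x_0=0$, $\tau=\sigma$, and

$$w=\frac\sigma L,\quad G=\frac12\sqrt{\frac\Delta{\eta T}},\quad\ell=2\eta GT,\quad J=\Big\lfloor\frac{\eta GT}{16w}\Big\rfloor,\quad N=\Big\lceil\frac{4QT}J\Big\rceil.$$

Let $F'(x)=-\big(G-L(x-\ell)_+\big)_+$. Cell $j$ is the interval $(3w(j-1),3wj)$. The function $\psi_j'$ equals one on the middle third of the cell, called its *plateau*, and falls linearly to zero at both ends. Direct substitution gives

$$\sigma^2\gamma^2=(1+o(1))\,\frac{\Gamma}{28800\,Q}.\tag{12}$$

As $G$ has order $T^{-1/4}$, both $\sigma\gamma$ and $L\rho$ are at most $G/4$ for large $T$.

All cells lie in $(0,\ell)$, where $F'$ is constant, so Assumptions 2 and 3 hold. Moreover, $f'\le0$ and

$$f(0)-f^*\le\tfrac54G\ell+\frac{G^2}{2L}=\tfrac58\Delta+o(1)\le\Delta.$$

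**Trajectory.** We always have $-v_t\le3G/2$, and $-v_t\ge G/2$ whenever $x_t\le\ell$. Given $\mathbf s$ and the past, $n_t$ has mean zero and lies in an interval of length $2\sigma$. For $t'<t$, the Azuma–Hoeffding inequality gives

$$\mathbb P\Big(\Big|\eta\sum_{t'\le i<t}n_i\Big|>\frac{\eta G(t-t')+w}4\Big)\le2\exp\Big(-\frac{Gw}{8\eta\sigma^2}\Big)=e^{-\Omega(T^{1/4})}.$$

With probability $1-o(1)$, none of these at most $T^2$ events occurs. In that case

$$x_t-x_{t'}\le\tfrac74\eta G(t-t')+\tfrac w4\qquad\text{for all }t'<t<T.\tag{13}$$

In particular $x_t\le\ell$ throughout, and consequently $x_{T-1}\ge(\eta G(T-1)-w)/4>3wJ$. The trajectory therefore crosses every plateau.

For a given plateau, let $t$ be the first time the iterate is to its right, and $t'$ the last earlier time it is to its left. Then (13) gives $t-t'>3w/(7\eta G)$. For large $T$, each plateau thus contains at least $w/(3\eta G)$ iterates.

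**Information.** By Lemma 4 and Markov's inequality, with probability at least $3/4$, at most $J/4$ cells fail to be quiet. At most $QT/N\le J/4$ cells are queried more than $N$ times. Hence, with probability at least $1/2$, the number of iterates on plateaus of cells left unresolved by the final transcript is at least

$$\frac J2\cdot\frac w{3\eta G}\ge\frac T{100}.$$

Condition on the final transcript, which determines all $x_t$ and $d_t$ and the unresolved cells. At each such iterate, $|f'(x_t)|=G-\sigma\gamma s_j$ takes two values $2\sigma\gamma$ apart, each with probability at least $1/4$. The conditional mean of $\big||d_t|-|f'(x_t)|\big|$ is then at least $\sigma\gamma/2$. It follows that $\bar\delta/\rho\ge\sigma\gamma/400$ for some $\mathbf s$. Now (12) and (2) complete the proof. ∎

### A.7 Proof of Theorem 3

One coordinate serves as a clock. Shortly before $t^*$ it enables a rare noise impulse, which sends the iterate into a cell that the scheme cannot predict.

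**Construction.** Let $r=\rho_0/\sqrt T\ge\rho$, $J=2QT$, and $\mathbf x=(p,\mathbf y)\in\mathbb R\times\mathbb R^J$. Let $\mathsf S$ be coordinatewise soft-thresholding at level $r$. Then $D(\mathbf y):=\|\mathsf S(\mathbf y)\|$ is the distance from $\mathbf y$ to $[-r,r]^J$.

If $\varphi'$ is 1-Lipschitz and $\varphi'(0)=0$, then $\varphi\circ D$ has gradient $\varphi'(D)\,\mathsf S(\mathbf y)/D$, read as zero when $D=0$. This gradient is 1-Lipschitz, because it composes a 1-Lipschitz radial field with the nonexpansive map $\mathsf S$. Its $j$th coordinate vanishes whenever $|y_j|\le r$.

In (11), take

$$\psi_j(\mathbf x)=\varphi\big(D(\mathbf y-(\pi+1)\mathbf e_j)\big),\qquad\varphi'(u)=(1-|u-1|)_+,\qquad\varphi(2)=0.$$

The cells $\{D(\mathbf y-(\pi+1)\mathbf e_j)<2\}$ are disjoint, since $\sqrt2(\pi+1-2r)>4$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $H=4\rho_0/\eta_0$, so that $\eta H=4r$. Choose a constant $\ell\ge1$ for which $(p,y)\mapsto H\ell\,\chi(p/\ell)\sin(y/\ell)$ has an $(L/2)$-Lipschitz gradient. This is possible because its Hessian is $O(H/\ell)$. Set

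$$\kappa=\min\Big\{\frac L4,\ \sigma,\ \frac\Delta{12\ell^2}\Big\},\quad\tau=\frac\kappa{10},\quad n=\Big\lceil\frac{48\ln T}{\kappa\eta}\Big\rceil,\quad t_0=t^*-3n,\quad N=Q(3n+1).$$

For large $T$ we have $t_0\ge0$ and $(1+\eta\kappa/24)^n\ge T$.

Let $\omega=(b,I)$, where $I$ is uniform on $\{1,\dots,J\}$. Independently, $b=\pm1$ with probability $1/(2n)$ each, and $b=0$ otherwise. With $P(u)=\min\{\max(u,r),(4\ell-u)_+\}$, define

$$F(\mathbf x;\omega)=-\kappa\int_0^pP(u)\,du+\kappa\cos D(\mathbf y)+bH\ell\,\chi(p/\ell)\sin(y_I/\ell).$$

Start from $p_0=-r-\eta\kappa rt_0$ and $\mathbf y_0=\mathbf 0$. For large $T$, Assumptions 1–3 hold:

- The initial gap is at most $\kappa r|p_0|+8\kappa\ell^2+2\kappa+2\tau\le o(1)+11\kappa\ell^2\le\Delta$.
- The gradients are Lipschitz with constant at most $\kappa+\tau+L/2\le L$.
- The variance is at most $\tau^2+O(H^2/n)\le\sigma^2$.

**Trajectory.** Before iteration $t_0$, every descent query has clock coordinate at most $0$ and all $|y_j|\le r$. The clock therefore advances by exactly $\eta\kappa r$ per step, and $\mathbf x_{t_0}=(-r,\mathbf 0)$ whatever the scheme does.

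Let $\mathcal E$ be the event that exactly one of $b_{t_0},\dots,b_{t^*-1}$ is nonzero, that it equals $-1$, and that its time lies in $[t_0+n,t_0+2n)$. Let $I^*$ be the accompanying index. Then

$$\mathbb P(\mathcal E)=\tfrac12(1-1/n)^{3n-1}\ge1/128.$$

On $\mathcal E$, the following three stages occur for every choice of adversaries.

1. *The clock advances.* While $p_t\le3\ell/2$ and no impulse has occurred, the clock increment is at least $\eta\kappa\max(p_t-r,r)\ge\eta\kappa(p_t+2r)/4$. Thus $p_t+2r$ grows geometrically from $r$. Since $rT\to\infty$, we get $p_{t_0+n}>3\ell/2$. From then on the clock never decreases, and $\chi=1$ and $\chi'=0$ at all descent queries.

2. *The impulse arrives.* Until then $\mathbf y_t=\mathbf 0$. The impulse produces $\mathbf y=Y\mathbf e_{I^*}$, with $Y=4r\cos(\epsilon/\ell)\in[3r,4r]$ for some $|\epsilon|\le r$.

3. *The iterate enters cell $I^*$.* All other coordinates of $\mathbf y$ remain zero, since their perturbed values lie in $[-r,r]$. The active coordinate obeys
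$$Y_{t+1}=Y_t+\eta\kappa(\sin D_t+\iota_t),\qquad D_t\in[Y_t-2r,Y_t],\qquad|\iota_t|\le\tfrac1{10},$$
with $\iota_t=0$ when $Y_t\le2$. If $Y_t\le2$, then $\sin D_t\ge D_t/4$. If $2<Y_t\le\pi-\frac14$, then $\sin D_t+\iota_t\ge\sin\frac14-\frac1{10}>\frac18$. In both cases $Y_t-2r$ grows by a factor of at least $1+\eta\kappa/24$, so $Y_t$ exceeds $\pi-\frac14$ within $n$ steps. The increment is negative on $[\pi+\frac14,\pi+\frac13]$, and all increments are $o(1)$. Hence $Y_t$ then stays in $[\pi-\frac13,\pi+\frac13]$.

At time $t^*$, therefore, $D(\mathbf y-(\pi+1)\mathbf e_{I^*})\in[\frac23-r,\frac43]$, which gives $\|\nabla\psi_{I^*}(\mathbf x_{t^*})\|\ge1/2$.

**Information.** At most $QT=J/2$ cells are queried before iteration $t_0$. The variables $(\omega_t)_{t\ge t_0}$ are independent of this set of cells, of $\mathbf s$, and of the stacks. Given $\mathcal E$, cell $I^*$ is thus both previously unqueried and quiet with probability at least $\frac12-\frac1{16}\ge\frac14$. It then receives at most $N$ queries through iteration $t^*$, and is unresolved by Lemma 4.

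Consequently, with probability at least $1/512$, the point $\mathbf x_{t^*}$ lies in an unresolved cell $j$ with $\|\nabla\psi_j(\mathbf x_{t^*})\|\ge1/2$. This event is determined by the transcript through iteration $t^*$. Given such a transcript, $\nabla f(\mathbf x_{t^*})$ takes two values at distance at least $\tau\gamma$, each with probability at least $1/4$. Any estimate then has conditional MSE at least $\tau^2\gamma^2/8$. Hence, for some $\mathbf s$,

$$M_{t^*}\ge\frac{\tau^2}{4096\cdot225\,N}=\Omega\Big(\frac1{\sqrt T\ln T}\Big).\qquad∎$$
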